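# Fused Partial and Unbalanced Gromov–Wasserstein Without Structure: NP-Hardness in the Plane and a Threshold at Hellinger

Claude

*Autonomous unpublished manuscript*

## Abstract

The fused partial (FPGW) and fused unbalanced (FUGW) Gromov–Wasserstein problems combine a linear feature cost, a quadratic structure cost, and a penalty on the tensor squares of the marginals. Their difficulty is usually attributed to the structure cost. We set that cost to zero and show that the penalty suffices for hardness. FPGW remains NP-hard for planar features with cost $\|x-y\|^q$, for every integer $q\ge1$, although its mass-constrained version is then a linear program. For FUGW with squared Euclidean feature cost and the power divergence of rational order $s>0$, we find a sharp threshold. The problem is convex and polynomial-time solvable up to the Hellinger order $s=1/2$. It is NP-hard in the plane for every $s>1/2$, including Kullback–Leibler. Hardness is in the weak sense, with data and accuracy written in binary. Under the Exponential Time Hypothesis, the hard cases have no algorithm subexponential in the number of atoms. For structure-free FPGW we give a matching exponential upper bound, and a polynomial algorithm on the line.

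## 1 Introduction

The fused Gromov–Wasserstein (GW) distance [2] compares attributed graphs through both their features and their structure. To allow unequal masses, Séjourné, Vialard and Peyré [3] penalized the tensor squares of the marginals, which matches the homogeneity of the GW cost. Thual et al. [4] carried this penalty to the fused setting with the Kullback–Leibler (KL) divergence. Bai et al. [1] introduced the total variation version, FPGW, together with a mass-constrained version, FMPGW.

In ordinary partial transport, the penalized and constrained problems are related by Legendre duality [7]. The analogue in [1, Proposition K.1], presented there as an equivalence, says that a minimizer of FPGW solves FMPGW at its own mass. It is natural to ask whether a solver for one problem yields a solver for the other. One may also ask whether the stationarity guarantees of [1] can be made global when the structure is trivial. Existing hardness proofs for GW [5, 6] do not address these questions, because they encode the hard instance in the structure.

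We answer both questions negatively for high-accuracy computation, unless P = NP.

- We prove that FPGW with zero structure cost is NP-hard for planar features, and that dimension two is the smallest possible.
- We classify the tensorized power divergences of positive rational order, again with zero structure cost and with squared Euclidean feature cost. Hellinger is the last tractable one. In particular, the unregularized KL model of [4] is NP-hard with its GW term removed.
- We give planar instances on which the Frank–Wolfe solver of [1] takes exponentially many steps to reach an exact stationary point. We also give structured instances on which FPGW is trivial and FMPGW is NP-hard.

## 2 Background: Fused Gromov–Wasserstein Problems

Let $\mu=\sum_i p_i\delta_{x_i}$ and $\nu=\sum_j p'_j\delta_{y_j}$ have positive weights and $N$ atoms in total. Let $C_{ij}=\|x_i-y_j\|^q$ for a fixed integer $q\ge1$. A plan is a matrix $\gamma\ge0$, with marginals $\gamma_1,\gamma_2$ and mass $|\gamma|$. Its fused cost is
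$$\omega_1\langle C,\gamma\rangle+\omega_2\gamma^{\otimes2}\big(L(d_X^r,d_Y^r)\big).$$

We call an instance **structure-free** if the second term vanishes identically. This holds when $\omega_2=0$. It also holds for any $\omega_2$ when two edgeless graphs are encoded by their adjacency matrices and $L(0,0)=0$. For such instances we normalize $\omega_1=1$.

### 2.1 Fused partial Gromov–Wasserstein problem

Let $\Gamma_\le=\{\gamma\ge0:\gamma_1\le p,\ \gamma_2\le p'\}$. With $\lambda$ normalized as in [1, Appendices D and K], the structure-free problems are
$$\mathrm{FMPGW}_\rho=g(\rho):=\min\{\langle C,\gamma\rangle:\gamma\in\Gamma_\le,\ |\gamma|=\rho\},$$
$$\mathrm{FPGW}_\lambda=\min_{\gamma\in\Gamma_\le}\ \langle C,\gamma\rangle+\lambda\big(|\mu|^2+|\nu|^2-2|\gamma|^2\big).\tag{1}$$

The function $g$ is the *OT-profile* of Phatak et al. [12]. It is convex, nondecreasing and piecewise linear, and their exact algorithm runs in time proportional to its number of pieces. Fast algorithms are known for equal weights on the line [13, 14]. Zadeh's networks [8] give exponentially many pieces for general, non-geometric costs.

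Problem (1) is a quadratic program with one negative eigenvalue. Such programs are NP-hard over general polytopes [10]. In contrast, uncapacitated concave flow problems with fixed numbers of sources and nonlinear arcs are polynomial [11].

### 2.2 Fused unbalanced Gromov–Wasserstein problem

For $s>0$, define
$$\varphi_s(t)=\frac{t^s-st+s-1}{s(s-1)}\quad(s\ne1),\qquad\varphi_1(t)=t\log t-t+1.$$
Up to constant factors, $s=\frac12,1,2$ give the squared Hellinger, KL and $\chi^2$ divergences. The tensorized penalty is
$$\Psi_p(\alpha)=D_{\varphi_s}(\alpha^{\otimes2}\,\|\,p^{\otimes2})=\sum_{i,j}p_ip_j\,\varphi_s\Big(\frac{\alpha_i\alpha_j}{p_ip_j}\Big),$$
and the structure-free problem is
$$\mathrm{FUGW}_{s,\lambda}=\min_{\gamma\ge0}\ \langle C,\gamma\rangle+\lambda\big(\Psi_p(\gamma_1)+\Psi_{p'}(\gamma_2)\big).\tag{2}$$
Without the tensor squares, (2) would be convex for every $s$.

## 3 Complexity of the Structure-Free Problems

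The input consists of rational coordinates, weights, $\lambda>0$ and an accuracy $\epsilon>0$, all in binary. To *compute* a value means to return it with additive error at most $\epsilon$. In this sense, structure-free FMPGW is computable in polynomial time for every rational $\rho$.

**Theorem 3.1.** *For structure-free instances the following hold.*

1. *For every integer $q\ge1$, computing FPGW is NP-hard, even for probability measures on $\mathbb R^2$.*
2. *Let $q=2$ and fix a rational $s>0$. If $s\le1/2$, then (2) is convex and can be computed in polynomial time in every dimension. If $s>1/2$, computing (2) is NP-hard, even for probability measures on $\mathbb R^2$.*
3. *Under the Exponential Time Hypothesis (ETH), none of these hard problems can be solved in time $2^{o(N)}$ times a polynomial in the input length.*

The next theorem shows that the statements about FPGW are sharp in running time, in dimension, and in their need for high accuracy.

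**Theorem 3.2.** *For structure-free instances and every integer $q\ge1$, the following hold.*

1. *The profile $g$ has at most $2^N$ pieces, and FPGW can be computed in time $2^N$ times a polynomial. For every $n\ge1$, some planar instance with $N=4n+8$ has at least $2^n$ pieces.*
2. *On the line, $g$ has $O(N^4)$ pieces and FPGW can be computed in polynomial time.*
3. *FPGW can be approximated within a factor $1+\epsilon$ from a number of values of $g$ polynomial in $1/\epsilon$ and the input length.*

The proofs are in Appendices B–E. We outline the two constructions here.

### 3.1 A spiral that folds the mass

We place sources on a rapidly growing spiral and sinks on its reflection through the origin. As the transported mass varies, each level of the spiral passes a folded copy $m_i-|f|$ of its own flow $f$ to the level inside it. Rotating one point per level tunes the cost of each fold. The resulting profile is a parabola plus a nonnegative term that vanishes exactly at the $2^n$ sums $\sum\pm m_i$, up to an arbitrarily small error.

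With two distant spirals, the squared-mass penalty turns the two parabolas into a multiple of $(f-f')^2$. The optimal value then detects whether two sets of signed sums intersect.

The doubling recursion goes back to Zadeh [8]. Encoding PARTITION in two perturbed counters is an idea of Disser and Skutella [9]. Building a parabola from folds is the sawtooth construction used by Yarotsky [15]. The spiral realizes these mechanisms with Euclidean costs and four atoms per level, even though every source can ship to every sink.

### 3.2 Smooth penalties

Problem (2) has no capacity constraints, and its penalty is not a function of the mass alone. We recover capacities by giving the spirals very small weights, so that the divergence pins their marginals. Each spiral then serves as a wire between heavy atoms.

The heavy atoms have an imbalance parameter $\ell$. They must have a unique stable optimum on their own, while giving negative curvature to flow through the wires. Both properties hold if
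$$\frac{2}{s^2+(s-1)^2}<\ell^2,\qquad s|s-1|\,\ell^2<1,\tag{3}$$
provided that the weights are positive, which requires $|s-1|\ell<1$. These three inequalities can be met together exactly when $s>1/2$.

## 4 Applications

### 4.1 The Frank–Wolfe solver

**Proposition 4.1.** *For all integers $q,n\ge1$, there is a planar structure-free instance with $N=4n+8$ and the following property. Frank–Wolfe with exact subproblems and exact line search [1, Algorithm 1], started from any plan of full mass, takes at least $2^{n+1}-1$ steps to reach a stationary point.*

This concerns exact stationarity. It is consistent with the $O(k^{-1/2})$ bound on the Frank–Wolfe gap in [1].

### 4.2 The reverse separation

**Proposition 4.2.** *Let $\omega_1,\omega_2>0$, $q=r=1$ and $L(a,b)=|a-b|$. There is a family of pairs of finite metric spaces, with unit weights and real features, such that:*

- *for every $\lambda$, the zero plan or the identity plan solves FPGW;*
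- *given $\rho$, deciding whether $\mathrm{FMPGW}_\rho=4\omega_1\rho$ is NP-hard.*

Together with Theorem 3.1(1), this shows that each formulation is NP-hard on a family where the other is easy for all parameter values. Both propositions are proved in Appendix F.

## 5 Summary

Combining a linear feature cost with a tensorized penalty is enough to make high-accuracy computation NP-hard in the plane. This holds for FPGW and, with squared Euclidean cost, for exactly the power divergences of positive rational order beyond Hellinger, unless P = NP. The instances use exponentially large ranges of coordinates and weights, so they do not describe typical data. The complexity of (2) on the line for $s>1/2$ is left open.

## References

[1] Y. Bai, S. Wang, H. Tran, H. Du, J. Wang, S. Kolouri. Fused partial Gromov–Wasserstein for structured objects. arXiv:2502.09934, 2025.

[2] T. Vayer, L. Chapel, R. Flamary, R. Tavenard, N. Courty. Fused Gromov–Wasserstein distance for structured objects. *Algorithms* 13, 2020.

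[3] T. Séjourné, F.-X. Vialard, G. Peyré. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. *NeurIPS*, 2021.

[4] A. Thual et al. Aligning individual brains with fused unbalanced Gromov Wasserstein. *NeurIPS*, 2022.

[5] J. Breitung, T. Gervens, J. Pörzgen. Graph distortion distances, Gromov–Hausdorff and the hardness of Gromov–Wasserstein. arXiv:2610.16926, 2026.

[6] Y. S. Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov–Wasserstein problem. arXiv:2611.00479, 2026.

[7] L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.* 171, 2010.

[8] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.* 5, 1973.

[9] Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935.

[10] P. Pardalos, S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1, 1991.

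[11] H. Tuy, S. Ghannadan, A. Migdalas, P. Värbrand. The minimum concave cost network flow problem with fixed numbers of sources and nonlinear arc costs. *J. Global Optim.* 6, 1995.

[12] A. Phatak, S. Raghvendra, C. Tripathy, K. Zhang. Computing all optimal partial transports. *ICLR*, 2023.

[13] L. Chapel, R. Tavenard. One for all and all for one: efficient computation of partial Wasserstein distances on the line. *ICLR*, 2025.

[14] S. Angrick et al. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.

[15] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[16] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.

[17] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

[18] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

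[19] M. Eisner, D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM* 23, 1976.

[20] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

## A Notation

- Atoms of $\mu$ are *sources* and atoms of $\nu$ are *sinks*. The *load* of an atom is its marginal mass. Its *density* is its load divided by its weight, and it is *saturated* if the density is $1$.
- We identify $\mathbb R^2$ with $\mathbb C$. A *mirror instance* on a finite weighted set $V\subset\mathbb C$ has, for each $z\in V$, a source at $z$ and a sink at $-z$. Both carry the label $z$ and the same weight. In these labels the cost is $c(z,z')=|z+z'|^q$.
- A *potential* is a function $u$ with $u(z)+u(z')\le c(z,z')$ for all $z,z'$, including $z=z'$. It gives $\langle c,\gamma\rangle\ge\langle u,\gamma_1+\gamma_2\rangle$. It is *tight* on $\gamma$ if equality holds.
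- We write $t^+$ and $t^-$ for positive and negative parts. The symbol "const" denotes a number independent of the optimization variables and computable to any accuracy in polynomial time.

Our hard instances have $|\mu|=|\nu|=M$. Dividing the weights by $M$ and multiplying $\lambda$ by $M$ divides (1) and (2) by $M$. This turns them into instances with probability measures.

## B Construction of the Spiral

### B.1 Folding

Let $h=2^{-n}$, and let $\pi_1,\dots,\pi_n\ge0$ be rationals with $\sum\pi_i\le1/8$. Set $m_0=3h/4$ and $m_i=h(2^{i-1}+\pi_i)$ for $i\ge1$. Then
$$m_i\ge\sum_{0\le j<i}m_j+\frac h8,\qquad\sum_{i=0}^nm_i\le1-\frac h8.\tag{4}$$
For $f\in[-1,1]$, define $f_n=-f$ and $f_{i-1}=m_i-|f_i|$ for $i=n,\dots,1$. All $f_i$ lie in $[-1,1]$. Put
$$\Sigma=\Big\{\sum_{i=1}^n\pm m_i\Big\},\qquad\psi(f)=m_0|f_0|-\tfrac12f_0^2.$$

**Lemma B.1.** *We have $|f_0|=\operatorname{dist}(f,\Sigma)$ and $\psi(f)\ge\frac{3h}{16}\operatorname{dist}(f,\Sigma)$. Moreover,*
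$$\sum_{i=0}^nm_i|f_i|=\mathrm{const}+\tfrac12f^2+\psi(f).$$

*Proof.* Let $\Sigma_i$ be the set of signed sums of $m_1,\dots,m_i$, with $\Sigma_0=\{0\}$. It is symmetric, and by (4) its nonnegative part is $m_i+\Sigma_{i-1}$. Hence $\operatorname{dist}(f_i,\Sigma_i)=\operatorname{dist}(f_{i-1},\Sigma_{i-1})$, which proves the first claim.

For $\pi=0$, the set $\Sigma$ consists of the odd multiples of $h$ in $[-1,1]$. In general each point moves by at most $h/8$. Thus $|f_0|\le9h/8$, which gives the second claim.

For the last claim, sum the identities $2m_i|f_i|=m_i^2+f_i^2-f_{i-1}^2$ over $i\ge1$. ∎

PARTITION asks whether given positive integers $w_1,\dots,w_n$ have a vanishing signed sum. Let $W=\sum w_i$. Let $\Sigma^1,\psi^1$ correspond to $\pi_i=w_i/(8W)$, and let $\Sigma^2,\psi^2$ correspond to $\pi=0$.

**Lemma B.2.** *Let $\delta=h/(8W)$. The minimum over $[-1,1]^2$ of*
$$(f-f')^2+\psi^1(f)+\psi^2(f')$$
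*is $0$ for a yes-instance and at least $\delta^2/9$ for a no-instance.*

*Proof.* The point of $\Sigma^1$ with a given sign pattern is at distance $\delta|\sum\pm w_i|$ from $\Sigma^2$. For a yes-instance, take $f=f'\in\Sigma^1\cap\Sigma^2$.

For a no-instance, one of $|f-f'|$, $\operatorname{dist}(f,\Sigma^1)$ and $\operatorname{dist}(f',\Sigma^2)$ is at least $\delta/3$. Apply Lemma B.1 and $\delta\le h/8$. ∎

### B.2 Realization in the plane

**Lemma B.3.** *Let $0<\eta\le h/16$. In time polynomial in $n$, $\log(1/\eta)$ and the size of $\pi$, one can compute rational points*
$$A_{-1},B_0,A_0,\dots,B_n,A_n$$
*whose moduli grow from $1$ to $2^{O(n)}$, by a factor of at least $44$ at each step, and which have the following property.*

*For $\beta\ge1$ and $f\in[-1,1]$, define loads*
$$\xi_f(A_{-1})=\beta,\quad\xi_f(B_i)=1,\quad\xi_f(A_{i-1})=1+m_i\ \ (1\le i\le n),\quad\xi_f(A_n)=1-f.$$
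*In the mirror instance, the least cost of a plan with both marginals $\xi_f$ is*
$$\mathrm{const}-T_nf+G(f),\qquad G(f)=\sum_{i=0}^n\kappa_i|f_i|.$$
*Here $T_n\ge0$ and the $\kappa_i$ depend only on the points, and $\sum|\kappa_i-m_i|\le\eta$. Some potential with $0\le u\le u(A_n)\le|A_n|^q$ is tight on an optimal plan.*

By Lemma B.1, it follows that
$$\big|G(f)-\mathrm{const}-\tfrac12f^2-\psi(f)\big|\le\eta.\tag{5}$$

*Proof.* **Step 1. The points.** Set $A_{-1}=1$. For $0\le i\le n$, set
$$B_i=10^2(-1+2\mathbf i)A_{i-1},\qquad A_i=10^4(-1+\tau_i\mathbf i)A_{i-1},\qquad\tau_i\in[-2,2].$$
Write $\varrho=|A_{i-1}|$. For $P\in\{B_i,A_i\}$ we have $\langle P,A_{i-1}\rangle\le-|P|\varrho/\sqrt5$ and $|P|\ge223\varrho$. Hence $|P+A_{i-1}|\le|P|-\varrho/3$. Points preceding $A_{i-1}$ have modulus at most $\varrho/44$, so
$$c(P,A_{i-1})\le|P|^q,\qquad c(P,A_{i-1})\le c(P,z)\quad\text{for }z\text{ preceding }A_{i-1}.\tag{6}$$

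**Step 2. Tuning.** Put $a_i=c(A_{i-1},A_i)$, $b_i=c(A_{i-1},B_i)$ and $c_i=c(B_i,A_i)$. Define
$$T_{-1}=2^q,\qquad T_i=a_i-b_i+c_i,\qquad\kappa_i=a_i+b_i-c_i-T_{i-1}.$$
Note that $0\le T_i\le2(2|A_i|)^q$.

At $\tau_i=2$, the points $A_i,B_i$ lie on one ray. Then $c_i\ge|A_i|^q+|B_i|^q\ge a_i+b_i$, so $\kappa_i\le0$.

At $\tau_i=-2$,
$$|A_i+B_i|^2=\varrho^2(5\cdot10^8-6\cdot10^6+5\cdot10^4)\le\varrho^2(5\cdot10^8-2\cdot10^4+1)=|A_i+A_{i-1}|^2.$$
Thus $c_i\le a_i$, and $\kappa_i\ge(200\varrho)^q-2(2\varrho)^q>1$.

The number $\kappa_i$ is $2^{O(n)}$-Lipschitz in $\tau_i$ and does not depend on later parameters. For $i=0,\dots,n$ in turn, bisection finds a dyadic $\tau_i$ of polynomial length with $|\kappa_i-m_i|\le\eta/(n+1)$. By (4), $\kappa_i>\sum_{j<i}\kappa_j$ and $\sum\kappa_i\le1$.

**Step 3. The plan.** Take the symmetric plan with
$$\gamma(A_{i-1},A_i)=f_i^+,\quad\gamma(A_{i-1},B_i)=f_i^-,\quad\gamma(B_i,A_i)=1-f_i^-,\quad\gamma(A_{-1},A_{-1})=\beta-|f_0|.$$
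Its marginals are $\xi_f$, because $f_{i-1}+|f_i|=m_i$. By the same identity, its cost is
$$T_{-1}(\beta-|f_0|)+\sum_{i=0}^n\big[2c_i+(\kappa_i+T_{i-1})|f_i|+T_if_i\big]=\mathrm{const}-T_nf+G(f).$$

**Step 4. The potential.** Choose signs $\varsigma_i\in\{\pm1\}$ with $\varsigma_if_i=|f_i|$. Define
$$t_{-1}=0,\qquad t_i=\varsigma_i(\kappa_i-t_{i-1}),\qquad u(A_i)=\tfrac12(T_i+t_i),\qquad u(B_i)=c_i-u(A_i).$$
Since $|t_{i-1}|\le\sum_{j<i}\kappa_j$, we have $0<\kappa_i-t_{i-1}\le1$. Direct substitution gives
$$a_i-u(A_{i-1})-u(A_i)=\tfrac{1-\varsigma_i}2(\kappa_i-t_{i-1}),$$
$$b_i-u(A_{i-1})-u(B_i)=\tfrac{1+\varsigma_i}2(\kappa_i-t_{i-1}).$$
These slacks lie in $[0,1]$ and vanish wherever $\gamma$ is positive. The slacks of $(B_i,A_i)$ and $(A_{-1},A_{-1})$ are zero.

We next show by induction that $u$ is nonnegative and nondecreasing along the spiral. Assume $0\le u(A_{i-1})\le(2\varrho)^q$. By (6), $u(P)\le|P|^q$ for $P\in\{B_i,A_i\}$. Furthermore,
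$$u(B_i)\ge(200\varrho)^q-(2\varrho)^q-1\ge u(A_{i-1}),\qquad u(A_i)\ge(43|B_i|)^q-|B_i|^q\ge u(B_i).$$

It remains to check the other pairs. We have $2u(P)\le2|P|^q\le c(P,P)$. For $z$ preceding $A_{i-1}$, monotonicity and (6) give
$$u(P)+u(z)\le u(P)+u(A_{i-1})\le c(P,A_{i-1})\le c(P,z).$$
So $u$ is a potential tight on $\gamma$, and $\gamma$ is optimal. ∎

## C Hardness of Fused PGW

Let $D\ge|A_n|$ be an integer of size $2^{O(n)}$, and put $T=2(10D)^q$. Add to the spiral a point $Z$ on the ray through $-A_n$, with $|Z|>|A_n|$ and $c(Z,A_n)=(T+T_n)/2$.

Give $Z$ weight $2$, and give the spiral the weights $\xi_{-1}$. Choose $\beta$ so that the total weight is $T+1$. The other weights sum to at most $2n+6$, so $\beta\ge1$.

**Lemma C.1.** *The profile of this mirror instance satisfies*
$$g(T+f)=\mathrm{const}+Tf+G(f)\qquad(|f|\le1),$$
$$g(\rho)\ge g(T-1)-2D^q(T-1-\rho)\qquad(0\le\rho\le T-1).$$

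*Proof.* Extend the plan of Lemma B.3 by $\gamma(A_n,Z)=\gamma(Z,A_n)=1+f$. It has mass $T+f$ and the stated cost, and it saturates every atom not labelled $Z$.

Extend $u$ by $u(Z)=c(Z,A_n)-u(A_n)$, so that $D^q\le u(Z)\le|Z|^q$. This is still a potential, since spiral points satisfy $c(Z,z)\ge c(Z,A_n)$ and $u(z)\le u(A_n)$.

The potential is largest at $Z$. Our marginals therefore minimize $\langle u,\cdot\rangle$ among admissible marginals of mass $T+f$. This proves the first claim.

For the second, use the potential for $f=-1$. Since $u\le D^q$ on the spiral and $u(Z)\ge D^q$, every admissible marginal $\alpha$ satisfies $\langle u-D^q,\alpha\rangle\ge\langle u-D^q,\xi_{-1}\rangle$. Apply this to both marginals. ∎

**Proof of Theorem 3.1(1).** Given a PARTITION instance, build the two instances above for $\psi^1$ and $\psi^2$, with a common $D$. Translate the second so that every cost between the copies exceeds $T+1$. Take $\lambda=1/8$. Up to a constant, the objective is $\langle C,\gamma\rangle-|\gamma|^2/4$.

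Since $|\gamma|/2\le T+1$, deleting mass shipped between the copies lowers the objective. It therefore suffices to minimize
$$g_1(\rho_1)+g_2(\rho_2)-\tfrac14(\rho_1+\rho_2)^2.$$
Suppose $\rho_k=T-1-t$ with $t>0$. Raising $\rho_k$ to $T-1$ adds at most $2D^qt$ to $g_k$. It lowers the last term by at least $(T-1)t/4>2D^qt$. Hence at a minimum $\rho_1=T+f$ and $\rho_2=T+f'$, with $f,f'\in[-1,1]$.

By Lemma C.1 and (5), the value of (1) is within $2\eta$ of
$$\mathrm{const}+\min_{f,f'}\Big[\tfrac14(f-f')^2+\psi^1(f)+\psi^2(f')\Big].$$
By Lemma B.2, this minimum is $0$ for a yes-instance and at least $\delta^2/36$ otherwise. Take $\eta=\epsilon=\delta^2/1000$.

Finally, round the points $Z$ to rationals. The value changes by at most $|\mu|$ times the largest change in a cost, so polynomially many bits keep this error below $\eta$. The instance has $N=8n+16$ atoms. ∎

## D The Threshold for Fused UGW

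### D.1 The penalty and the convex range

For a load vector $\alpha$, put
$$\rho=|\alpha|,\qquad H=\sum_i\alpha_i\varphi_s'(\alpha_i/p_i),\qquad S=\sum_ip_i^{1-s}\alpha_i^s=\rho+(s-1)H.$$
Terms with $\alpha_i=0$ are zero. Expanding the definition of $\Psi_p$ gives
$$s\Psi_p(\alpha)=|p|^2-\rho^2+2\rho H+(s-1)H^2,\tag{7}$$
$$\Psi_p(\alpha)=\frac{S^2-s\rho^2+(s-1)|p|^2}{s(s-1)}\qquad(s\ne1).\tag{8}$$

We use two properties of the penalty.

- **Coercivity.** Jensen's inequality gives $\Psi_p(\alpha)\ge|p|^2\varphi_s(\rho^2/|p|^2)$. So (2) has a minimizer, and comparison with $\gamma=0$ bounds its mass.
- **Equalization.** Moving a small load from an atom to one of lower density strictly decreases $\Psi_p$. Indeed, $\partial_iH=1+s\varphi_s'(\alpha_i/p_i)$ increases with the density. At fixed $\rho>0$, the derivative of (7) in $H$ is $2S>0$.

**Proof of Theorem 3.1(2) for $s\le1/2$.** The weighted power mean $S^{1/s}$ is concave in $\alpha$. Since $2s\le1$, so is $S^2=(S^{1/s})^{2s}$. By (8), $\Psi_p$ is convex.

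Minimizers lie in a box of side $2^{\mathrm{poly}}$. On that box the objective is $s$-Hölder with constant $2^{\mathrm{poly}}$, so we may also require all entries to be at least $2^{-\mathrm{poly}}$. The objective is then $2^{\mathrm{poly}}$-Lipschitz, and its value and gradient can be evaluated to any accuracy. The ellipsoid method [18] computes the minimum in polynomial time. ∎

### D.2 The instance for $s>1/2$

Take $q=2$ and $\lambda=1$. Since $2s|s-1|<s^2+(s-1)^2$, we can fix a rational $\ell>0$ satisfying (3). Put
$$\theta=(s-1)\ell,\qquad\chi=\ell^2\big(s^2+(s-1)^2\big)-2>0.$$
Because $s>1/2$, we have $|s-1|<s$, and therefore $|\theta|<1$.

The construction has a large integer parameter $K$, depending only on $s$, and a small parameter $\sigma>0$. We use two kinds of constants.

- $\Lambda$ denotes a positive constant depending only on $s$ and $\ell$, and not on $K$.
- Constants in $O(\cdot)$ may also depend on $K$ and polynomially on $n$ and $|A_n|$. They are at most $2^{O(n)}$ and do not depend on $\sigma$.

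Every smallness requirement on $\sigma$ below is met once $\sigma\le2^{-O(n)}$.

**Points.** Take the two spirals for $\psi^1,\psi^2$, with $\beta=1$. Multiply their points by $\sqrt{4\chi\sigma}$, keeping the labels and the original number $T_n$. Let $d=\sqrt{2\ell/K}$. To each spiral add the points
$$z_j=-(jd+\zeta)\frac{A_n}{|A_n|},\qquad z_{-j}=-z_j\qquad(1\le j\le K).$$
Here $0\le\zeta=O(\sqrt\sigma)$ is chosen so that
$$c(z_1,A_n)=d^2+2\chi\sigma(T_n+1).$$
Form the two mirror instances, and translate the second so that all costs between copies are at least $8\ell K$.

The labels $z_{\pm K}$ of copy $k\in\{1,2\}$ are called *heavy* and written $(k,\pm)$. All other labels are *light*. The four pairs from source $(k,\pm)$ to sink $(k,\mp)$ have cost zero. Every other heavy pair costs at least $8\ell K$.

**Weights.** Define reference loads $\bar\alpha$ as follows.

- On each spiral, $\bar\alpha=\sigma\xi_{-1}$.
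- On the light points $z_{\pm j}$, $\bar\alpha=2\sigma$.
- The four heavy labels have equal loads $\frac14-O(\sigma)$, chosen so that $|\bar\alpha|=1$.

Put $\ell_z=0$ on the spirals, and $\ell_{z_j}=\ell j/K$ for both signs of $j$. Then $\sum\ell_z\bar\alpha_z=0$. Define the common weights $p$ of sources and sinks by
$$\varphi_s'(\bar\alpha_z/p_z)=-\ell_z.$$
This is solvable because $1-(s-1)\ell_z\ge1-|\theta|>0$. All ratios $\bar\alpha_z/p_z$ lie in $[1/\Lambda,\Lambda]$.

**Reduced costs.** Let $\tilde c(z,z')=c(z,z')-2\ell_z-2\ell_{z'}$. Call a pair *cheap* if it lies within one spiral, or is consecutive on the path
$$A_n,\ z_1,\ z_{-1},\ z_2,\ z_{-2},\ \dots,\ z_K,\ z_{-K}$$
of one copy.

**Lemma D.1.** *Cheap pairs have $0\le\tilde c=O(\sigma)$, and $\tilde c=0$ on the path beyond $z_1$. All other pairs have $\tilde c\ge d\sqrt{\chi\sigma}$. Heavy pairs that are not cheap have $\tilde c\ge4\ell K$.*

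*Proof.* Within a copy, $\tilde c(z_i,z_j)\ge d^2(i+j)(i+j-1)$, with equality for opposite signs. The right side vanishes exactly on consecutive pairs, and is otherwise at least $2d^2$.

For a spiral point $z$ and $j\ne1$, we have $\tilde c(z_j,z)=d^2j(j-1)+O(\sqrt\sigma)\ge d^2$. For a spiral point $z\ne A_n$, we have $|z_1+z|\ge|z_1+A_n|+|A_n|-|z|\ge d+\sqrt{4\chi\sigma}$. The remaining cases follow directly from the definitions and $|\ell_z|\le\ell$. ∎

### D.3 Expansion of the objective

Let $E(\gamma)$ be the objective of (2) minus $2\Psi_p(\bar\alpha)$. For a load vector $\alpha$, put
$$r=|\alpha|-1,\qquad v=\sum_z\ell_z\alpha_z,\qquad R=\sum_z\big(1-(s-1)\ell_z\big)\bar\alpha_z\,\varphi_s(\alpha_z/\bar\alpha_z).$$
Expanding $H$ around $\bar\alpha$, where it vanishes, gives exactly $H=r+s(R-v)$. Substituting in (7) yields
$$E(\gamma)=\langle\tilde c,\gamma\rangle+\mathcal B(\gamma_1)+\mathcal B(\gamma_2),$$
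$$\mathcal B(\alpha)=R\big[2+2sr+s(s-1)(R-2v)\big]+r^2-2srv+s(s-1)v^2.\tag{9}$$

Let $\Delta\in\mathbb R^4$ be the heavy part of $\alpha-\bar\alpha$. Let $e$ be the $\ell_1$ norm of its light part, and let $R_{\rm light}$ be the light part of the sum $R$. Use the coordinates
$$r_1=\sum\Delta_{k,\pm},\quad v_1=\sum\pm\Delta_{k,\pm},\quad r_2=\sum(-1)^k\Delta_{k,\pm},\quad v_2=\sum\pm(-1)^k\Delta_{k,\pm},$$
and define
$$Q(\Delta)=2r_1^2-2(2s-1)\ell r_1v_1+\big(1+s(s-1)\ell^2\big)v_1^2+r_2^2-2\theta r_2v_2+v_2^2.$$

**Lemma D.2.** *Suppose that the light loads are $O(\sigma)$ and that $|\Delta|$ is below a small constant depending only on $s$ and $\ell$. Then $e^2\le O(\sigma)R_{\rm light}$ and*
$$\mathcal B(\alpha)\ge Q(\Delta)+R_{\rm light}-\Lambda\big(|\Delta|^3+e|\Delta|+e^2\big)-O(\sigma)|\Delta|^2.$$
*If $e=0$ and $\Delta=O(\sigma)$, then $\mathcal B(\alpha)=Q(\Delta)+O(\sigma^3)$.*

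*Proof.* The light ratios $t=\alpha_z/\bar\alpha_z$ are $O(1)$. In that range, $\varphi_s(t)=O(1)$ and $(t-1)^2\le O(1)\varphi_s(t)$. This gives $R_{\rm light}=O(\sigma)$ and the first claim.

The bracket in (9) differs from $2$ by at most $\Lambda|\Delta|+O(\sigma)$, so it is at least $1$. By Taylor's formula, the heavy part of $2R$ is
$$4\sum(1\mp\theta)\Delta_{k,\pm}^2=\sum_{j=1}^2\big(r_j^2-2\theta r_jv_j+v_j^2\big),$$
up to an error $\Lambda|\Delta|^3+O(\sigma)|\Delta|^2$. Finally, $|r-r_1|\le e$ and $|v-\ell v_1|\le\ell e$. Substitute these estimates in (9). ∎

Call a plan *regular* if it uses only cheap pairs and its light loads equal $\bar\alpha$.

In copy $k$ of a regular plan, the path gives two arms, one starting from each atom labelled $A_n$. Along an arm, up to the first heavy atom, the flows alternate between some $F$ and $2\sigma-F$. Mass balance inside the spiral forces both arms to have the same $F=F_k\in[0,2\sigma]$.

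Write $F_1=\sigma(1+f)$ and $F_2=\sigma(1+f')$. The plans inside the spirals have marginals $\sigma\xi_f$ and $\sigma\xi_{f'}$. By Lemma B.3, the least possible value of $\langle\tilde c,\gamma\rangle$ is
$$4\chi\sigma^2\big[\mathrm{const}+f+f'+G^1(f)+G^2(f')\big].\tag{10}$$

For any plan, let $x_{k,\pm}$ be the mass sent from source $(k,\pm)$ to sink $(k,\mp)$. In a regular plan these four masses are free. The labels $(k,+),(k,-)$ have source loads $x_{k,+}+F_k,\ x_{k,-}$ and sink loads $x_{k,-}+F_k,\ x_{k,+}$.

The deviations $\Delta^1,\Delta^2$ of the two marginals thus share $r_1$ and $r_2$. Their $v_j$ coordinates are $Y_j+t_j$ and $Y_j-t_j$, where $Y_1=F_1+F_2$ and $Y_2=F_2-F_1$. For fixed $F$, the numbers $(r_1,r_2,t_1,t_2)$ are affine coordinates for $x$. Completing squares gives
$$\begin{aligned}Q(\Delta^1)+Q(\Delta^2)={}&4\big(r_1-(s-\tfrac12)\ell Y_1\big)^2+2(r_2-\theta Y_2)^2+2\big(1+s(s-1)\ell^2\big)t_1^2+2t_2^2\\&-\chi Y_1^2+2(1-\theta^2)Y_2^2.\end{aligned}\tag{11}$$
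By (3), the first line is positive definite in $x$. It vanishes at a point $x=\frac14\mathbf 1+O(\sigma)$.

Let $E_{\rm reg}$ be the minimum of $\langle\tilde c,\gamma\rangle+Q(\Delta^1)+Q(\Delta^2)$ over regular plans. By (5), (10) and (11), $E_{\rm reg}/\sigma^2$ is within $8\chi\eta$ of
$$\mathrm{const}+\min_{f,f'}\Big[(\chi+2-2\theta^2)(f-f')^2+4\chi\psi^1(f)+4\chi\psi^2(f')\Big].\tag{12}$$

### D.4 The heavy atoms alone

Consider the four zero-cost heavy pairs by themselves, with the weights obtained at $\sigma=0$. Let $E_0(x)$ be the objective of (2) on these pairs, minus its value at $\frac14\mathbf 1$. This function does not depend on $K$.

**Lemma D.3.** *We have $E_0(x)\ge0$, with equality only at $x=\frac14\mathbf 1$.*

*Proof.* Let $\rho=|x|_1$. For $s=1$, formula (7) gives
$$E_0=2\varphi_1(\rho^2)+4\rho\sum x_{k,\pm}\log(4x_{k,\pm}/\rho),$$
and Jensen's inequality proves the claim.

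For $s\ne1$, put $U=\frac14\sum(4x_{k,\pm})^s$ and $V=\frac14\sum\pm(4x_{k,\pm})^s$. The two marginals have $S=U\mp\theta V$. By (8),
$$E_0=2\varphi_s(\rho^2)+\frac{2\,(U^2+\theta^2V^2-\rho^{2s})}{s(s-1)}.$$
If $s>1$, then $U\ge\rho^s$, with equality only for constant $x$. This proves the claim in that case.

If $\frac12<s<1$, we use Bonami's two-point inequality [16]. It states that, for $1\le a\le2$ and real $U,V$,
$$U^2+(a-1)V^2\le\Big(\frac{|U+V|^a+|U-V|^a}2\Big)^{2/a}.$$
Take $a=1/s$. Each of $U\pm V$ is an average of two numbers $(4x_{k,\pm})^s$, so Jensen's inequality bounds the right side by $\rho^{2s}$. By (3), $\theta^2<a-1$. Hence $U^2+\theta^2V^2\le\rho^{2s}$.

Equality forces $V=0$ and $U=\rho^s$, so $x$ is constant. The term $\varphi_s(\rho^2)$ then forces $\rho=1$. ∎

### D.5 Global minimizers are almost regular

**Proposition D.4.** *For a sufficiently large $K$, depending only on $s$ and $\ell$,*
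$$\min E=E_{\rm reg}+O(\sigma^{5/2}).$$

*Proof.* Lemma D.2, applied to the best regular plan, gives $\min E\le E_{\rm reg}+O(\sigma^3)\le O(\sigma^2)$. For the lower bound, let $\gamma$ be a global minimizer.

**Step 1. Light loads are $O(\sigma)$.** By coercivity, $|\gamma|\le\Lambda$. So all heavy densities are at most $\Lambda$.

Consider a used pair with exactly one light endpoint. We can move a little of its mass to the zero-cost heavy pair that shares its heavy endpoint. This does not increase the transport cost. By equalization and optimality, the light endpoint has density at most $\Lambda$.

If both endpoints are light, move a little mass to any zero-cost heavy pair. The same argument shows that at least one endpoint has density at most $\Lambda$. In both cases the pair carries $O(\sigma)$.

**Step 2. Localization.** Let $w$ be the total mass on heavy pairs that are not cheap, and let $X=|x-\frac14\mathbf 1|$. Comparison with the zero plan gives $w\le\Lambda/K$.

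The heavy loads differ from those generated by $x$ alone by at most $w+O(\sigma)$. The light atoms contribute $O(\sigma)$ to $\rho$ and $H$. Drop the nonnegative transport cost and use (7). By uniform continuity on a compact set independent of $K$ and $n$, the bound $E(\gamma)\le O(\sigma^2)$ makes $E_0(x)$ smaller than any prescribed constant, once $K$ is large and then $\sigma$ is small.

By Lemma D.3 and compactness, we can therefore fix $K$ so that $X+w$ is below any prescribed constant depending on $s$ and $\ell$.

**Step 3. Rates.** Formula (11) with $F=0$, together with Young's inequality, gives
$$Q(\Delta^1)+Q(\Delta^2)\ge X^2/\Lambda-\Lambda w^2-O(\sigma^2).$$
Apply Lemma D.2 to both marginals, and let $e$ and $R_{\rm light}$ now denote the sums over both. We know that $e=O(\sigma)$ and that $X+w$ is small, so the error terms can be absorbed. We obtain
$$E(\gamma)\ge\langle\tilde c,\gamma\rangle+R_{\rm light}+X^2/\Lambda-\Lambda w^2-O(\sigma^2).$$
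Since $\langle\tilde c,\gamma\rangle\ge4\ell Kw$ and $w$ is small, we have $\Lambda w^2\le\frac12\langle\tilde c,\gamma\rangle$. Consequently
$$\langle\tilde c,\gamma\rangle+R_{\rm light}+X^2=O(\sigma^2).$$
By Lemmas D.1 and D.2, $\Delta^1,\Delta^2=O(\sigma)$ and $e=O(\sigma^{3/2})$. The mass outside cheap pairs is also $O(\sigma^{3/2})$. A second application of Lemma D.2 gives
$$E(\gamma)\ge\langle\tilde c,\gamma\rangle+Q(\Delta^1)+Q(\Delta^2)-O(\sigma^{5/2}).\tag{13}$$

**Step 4. Rounding to a regular plan.** Delete the mass outside cheap pairs. In copy $k$, set $F_k=\min\{2\sigma,\gamma(z_1,A_n)\}$.

All light balance equations hold up to $O(\sigma^{3/2})$. The flows on both arms, and the marginals of the plan inside each spiral, are therefore within $O(\sigma^{3/2})$ of their regular values. Reset the arm flows. Inside each spiral, scale down excessive rows and columns and then fill the deficits, as in [20]. This is allowed because all pairs within a spiral are cheap.

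The result is a regular plan at $\ell_1$ distance $O(\sigma^{3/2})$ from $\gamma$. Cheap pairs have $\tilde c=O(\sigma)$, and $\Delta^1,\Delta^2=O(\sigma)$. So the main terms of (13) increase by at most $O(\sigma^{5/2})$. Thus $E(\gamma)\ge E_{\rm reg}-O(\sigma^{5/2})$. ∎

**Proof of Theorem 3.1(2) for $s>1/2$.** By Lemma B.2, the minimum in (12) is $0$ for a yes-instance and at least $\delta^2/\Lambda$ otherwise.

Choose $\eta$ to be a sufficiently small constant multiple of $\delta^2$. Then choose a dyadic $\sigma$ of order $\eta^22^{-O(n)}$, so that the error in Proposition D.4 is at most $\eta\sigma^2$. Computing (2) to accuracy $\eta\sigma^2$ now decides PARTITION.

The coordinates, the weights and the subtracted constants can all be computed to any accuracy in polynomial time. On plans of mass at most $\Lambda$, the objective is locally $2^{\mathrm{poly}}$-Lipschitz in the data. Rounding the data to polynomially many bits therefore preserves the gap. The instance has $N=8n+12+8K$ atoms. ∎

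**Proof of Theorem 3.1(3).** The standard reduction from 3-SAT, through SUBSET SUM, produces a PARTITION instance whose number of integers is linear in the number of variables and clauses. By the sparsification lemma [17], ETH rules out time $2^{o(n)}$ times a polynomial for PARTITION. Both of our reductions run in polynomial time and have $N=O(n)$. ∎

## E The Number of Pieces of the Profile

**Proof of Theorem 3.2(1).** Let $\gamma$ be optimal at mass $\rho$. Suppose that its support graph contains a path from an unsaturated source to an unsaturated sink. We can push a small amount of either sign along this path. By convexity, $g$ is then affine near $\rho$, and its slope is the alternating sum of the costs on the path.

If there is no such path, each component has all its sources or all its sinks saturated. Then $\rho$ is a subset sum of the $N$ weights. Thus all breakpoints, and both endpoints, are subset sums.

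The function $g(\rho)-2\lambda\rho^2$ is concave on each piece. It therefore suffices to evaluate $g$ at no more than $2^N$ subset sums.

For the lower bound, use Lemma C.1. At each of the $2^n$ points of $\Sigma$, we have $f_0=0$ and $f_i\ne0$ for $i\ge1$. So $G$ has a kink there. ∎

**Proof of Theorem 3.2(2).** First let $q>1$ be real. Merge coincident sources, merge coincident sinks, and sort both. By strict convexity, each optimal plan is the monotone coupling of its marginals.

Let $\rho$ not be a subset sum. Take a shortest support path $i_1,j_1,\dots,i_k,j_k$ from an unsaturated source to an unsaturated sink. Its interior vertices are saturated. By monotonicity, after reflecting the line if necessary, both index sequences increase.

A source strictly between $i_l$ and $i_{l+1}$ is closer to $y_{j_l}$ than one of those two sources. By optimality it is saturated. The same holds for sinks. Hence all sources in $(i_1,i_k]$ and all sinks in $[j_1,j_k)$ are saturated.

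Let $P_i,P'_j$ be the cumulative weights. On $[i_1,i_k]$ and $[j_1-1,j_k-1]$ respectively, they differ from the cumulative loads by constants. In a monotone coupling, a pair is used exactly when its two cumulative-load intervals overlap. So there is a number $\vartheta$ such that, for $l<k$,
$$P'_{j_l-1}<P_{i_l}+\vartheta<P'_{j_l},\qquad P_{i_{l+1}-1}+\vartheta<P'_{j_l}<P_{i_{l+1}}+\vartheta.$$
Moreover, $k$ is the first index $l$ with $P_{i_l}+\vartheta>P'_{j_k-1}$.

The path is thus determined by its orientation, by $i_1$ and $j_k$, and by the position of $\vartheta$ among the $O(N^2)$ numbers $P'_j-P_i$. This leaves $O(N^4)$ possible slopes.

For $q=1$, let $q\downarrow1$. The profiles converge uniformly and their breakpoints lie in one finite set, so the bound persists.

For integer $q$ the costs on the line are rational. The method of [19] lists all pieces with a constant number of linear programs per piece, and we evaluate (1) at their endpoints. ∎

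**Proof of Theorem 3.2(3).** Write $\rho=M-t$, where $M=\min(|\mu|,|\nu|)$. The penalty is concave and nonnegative in $t\in[0,M]$, and $g(M-t)$ is nonincreasing. Increasing $t$ by a factor of at most $1+\epsilon$ therefore multiplies the objective by at most $1+\epsilon$.

Let $b$ be a common denominator of the weights. By part (1), some optimal $t$ is $0$ or at least $1/b$. It suffices to try $0$, $M$, and the values $(1+\epsilon)^j/b\le M$ for $j\ge0$. ∎

## F Proofs for the Applications

**Proof of Proposition 4.1.** Use the instance of Lemma C.1 with $\pi=0$, and set $4\lambda=1-h/T$.

The one-sided derivatives of $\psi$ are $\pm3h/4$ at odd multiples of $h$, and $\pm h/4$ at even multiples. In both cases the left derivative is negative. Each $|f_i|$ is $1$-Lipschitz and $\eta\le h/16$, so
$$\partial g(T+jh)\supset T+jh+\big[-\tfrac{3h}{16},\tfrac{3h}{16}\big]\qquad(|j|<2^n).$$

At a plan of mass $T+jh$, the linear subproblem minimizes $g(\rho)-4\lambda(T+jh)\rho$. The coefficient $4\lambda(T+jh)$ is within $h/T<3h/16$ of $T+(j-1)h$. Hence, whenever $|j-1|<2^n$, every solution of the subproblem has mass $T+(j-1)h$.

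The current plan is therefore not stationary. The objective is concave, so exact line search takes the full step. Starting from $j=2^n$, this happens $2^{n+1}-1$ times. ∎

**Proof of Proposition 4.2.** Given a graph $\mathcal G$ and an integer $k$, let both spaces be the disjoint union of $\mathcal G$ and a $k$-clique. Adjacent vertices are at distance $1$, and other distinct vertices are at distance $2$. Let $M$ be the number of vertices.

Give sources the feature $-2$ on the clique and $-3$ on $\mathcal G$. Give sinks the feature $2$ on $\mathcal G$ and $3$ on the clique. Then $4\le C\le6$.

A plan of mass $k$ has cost $4\omega_1k$ exactly when it sends the whole clique into $\mathcal G$ without distortion. Such a plan exists exactly when $\mathcal G$ contains a $k$-clique. This proves hardness.

All full plans have the same feature cost $c_*\in[4M,6M]$. Any plan of mass $tM$ extends to a full plan, so its feature cost is at least
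$$\max\{4tM,\ c_*-6(1-t)M\}\ge t^2c_*.$$
The first term proves this inequality for $t\le2/3$, and the second proves it for $t\ge1/2$.

The FPGW objective is therefore bounded below by an affine function of $t^2$. The zero plan attains this bound at $t=0$, and the identity attains it at $t=1$. One of them is optimal for every $\lambda$. ∎
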